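\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}
\newcommand{\err}{\mathrm{err}}
\newcommand{\tg}{\mathrm{tag}}
\newcommand{\bits}{\mathrm{bits}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}

\title{Private TopDown Mechanisms for Two-Way Marginals Need\\ $|\mathcal X|^{1-\gamma}$ Records or Doubly Exponential Time,\\ Assuming Subexponential LWE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\texttt{InfTDA} (Boninsegna, 2025) builds a differentially private synthetic dataset one feature at a time and is accurate on hierarchical queries. This paper asks how well any such \emph{TopDown} mechanism can answer the other marginals. For $n$ records in $\mathcal X=\{0,1\}^d$ and a constant privacy budget, the guarantee of \texttt{InfTDA} gives only error $\min\{n,\tilde O(|\mathcal X|)\}$. Assuming that Learning with Errors (LWE) is subexponentially hard, we show that this is nearly optimal. For every constant $\gamma>0$, a private TopDown mechanism running in time $\exp\exp(\sqrt d/\polylog d)$ has worst-case error $\Omega(\min\{n,|\mathcal X|^{1-\gamma}\})$ on $2$-way marginals. The time bound is tight up to logarithmic factors in the top exponent. Without the TopDown restriction, error $\poly(d)$ is attainable in time $\poly(n,|\mathcal X|)$.
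\end{abstract}

\section{Introduction}
Let $D\in\mathcal X^n$ be a table of $n$ records with $d$ binary features, such as the answers to a questionnaire. A marginal query counts the records that take prescribed values on a set $S\subseteq[d]$ of features. We would like a differentially private (DP) synthetic table $\tilde D$ that preserves these counts. \texttt{InfTDA} \cite{Bon,BS}, like the US Census algorithm \cite{Census}, proceeds TopDown: it settles the counts for the first $t$ features before looking at feature $t+1$, and never revises them. Its error is $\tilde O(\sqrt{k^3d})$ on the hierarchical queries, those with $S=\{1,\dots,k\}$. The goal set in \cite{Bon}, however, is to answer all marginals, and for these its analysis gives only $\tilde O(|\mathcal X|)$. We give evidence that no practical choice of noise or optimiser can substantially improve this worst-case bound, even for $|S|=2$.

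\paragraph{Related Work}
A mechanism that sees the whole table can produce synthetic data with error $\poly(d)/\varepsilon$ on $2$-way marginals in time $\poly(n,|\mathcal X|)$, by linear programming \cite{Barak}. Recent work on TopDown release optimises the variance of hierarchical counts \cite{LPS}. The TopDown constraint also arises for longitudinal data, where the features arrive over time. Bun et al.\ \cite{BGNZ} introduced that model and gave mechanisms for window and cumulative queries, and \cite{Card} treats windows while preserving the number of records. These works do not cover arbitrary pairs of features.

The closest results are two cryptographic lower bounds. Ullman and Vadhan \cite{UV} store a signature and a probabilistically checkable proof in each record, and rule out time $\poly(n,d)$ for $2$-way marginals when $n=\poly(d)$. By \cite{Barak}, no bound for unrestricted mechanisms can rule out time $\poly(n,|\mathcal X|)$ for these queries. Dwork et al.\ \cite{DNRRV} do obtain hardness for a small universe, by tagging each record with a pseudorandom function whose key is much longer than a record. They need one query for every possible key. We use both ideas. The additional ingredient is that a TopDown mechanism can be made to act as the prover in an \emph{interactive} proof, so that $2$-way marginals can verify tags whose key is exponentially long in $d^{\Omega(1)}$.

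Our proof system adapts known techniques. These are layer-by-layer verification \cite{GKR}, folding of inner products \cite{BCCGP}, and the encoded-matrix test of \cite{Ligero}. Interactive proofs checked with constantly many queries go back to \cite{CFLS}, and proofs barely longer than the witness to \cite{RR}. Our tags are a noisy version of the lattice pseudorandom functions of \cite{BPR,BLMR}.

\paragraph{Contributions}
We consider binary features in a fixed public order, a constant privacy budget, and large $d$. Assuming subexponential LWE, Theorem~\ref{thm:lower} shows that a private TopDown mechanism has worst-case error $\Omega(\min\{n,|\mathcal X|^{1-\gamma}\})$ on $2$-way marginals, unless its running time exceeds $\exp\exp(\sqrt d/\polylog d)$. The exponent $1$ of $|\mathcal X|$ is optimal, since \texttt{InfTDA} attains it. The time bound is also essentially optimal. Theorem~\ref{thm:upper} gives, with no assumption, a TopDown mechanism with error $\alpha n$ for any constant $\alpha>0$. It needs $\exp(\tilde O(\sqrt d))$ records and time $\poly(n)\exp\exp(\tilde O(\sqrt d))$.

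\section{Preliminaries}
\paragraph{Marginals and TopDown Mechanisms}
Throughout, $\mathcal X=\{0,1\}^d$ and $\log$ has base $2$. The $k$-way marginal $q_{S,y}(D)$, where $|S|=k$, is the number of records $x\in D$ with $x_S=y$. We write $\err_k$ for the largest value of $|q_{S,y}(D)-q_{S,y}(\tilde D)|$ over $k$-way marginals.

\begin{definition}[TopDown Mechanism]
A mechanism from $\mathcal X^n$ to $\mathcal X^n$ is \emph{TopDown} if, for every $t$ and every fixing of its coins, the counts $q_{\{1,\dots,t\},y}(\tilde D)$ depend only on the first $t$ columns of $D$.
\end{definition}

We list the rows of $\tilde D$ in lexicographic order. Its first $t$ columns then depend only on the coins and the first $t$ columns of $D$. In running times, a draw from an explicitly given distribution costs time polynomial in its description. A mechanism with running time $\mathsf t$ can thus be simulated, up to negligible error, by a randomised circuit of size $\poly(\mathsf t)$.

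\begin{observation}[Marginals of \texttt{InfTDA}]\label{obs}
\texttt{InfTDA} is TopDown and runs in polynomial time. With budget $\rho$ and probability $0.9$, it has $\err_2\le\min\{n,O(d^2|\mathcal X|/\sqrt\rho)\}$.
\end{observation}
Indeed, \cite[Theorem 1]{Bon} bounds the error of every cell by $O(d^2/\sqrt\rho)$, and a marginal is a sum of cells.

\paragraph{Differential Privacy}
Neighbouring datasets differ by the substitution of one record. A mechanism $M$ is $(\varepsilon,\delta)$-DP if $\Pr[M(D)\in A]\le e^\varepsilon\Pr[M(D')\in A]+\delta$ for all neighbours $D,D'$ and all events $A$. \texttt{InfTDA} satisfies zero-concentrated DP (zCDP). Recall that $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP, and that $(\varepsilon,0)$-DP implies $\varepsilon^2/2$-zCDP \cite{zCDP}.

\paragraph{Learning with Errors}
We use the LWE problem \cite{Regev} with a quasi-polynomial modulus.

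\begin{assumption}[Subexponential LWE]\label{ass}
There is $\xi>0$ such that, for all large $\lambda$ and every power of two $Q\in[\lambda^2,2^{\log^3\lambda}]$, some distribution $\chi$ on the integers in $[-\lambda,\lambda]$ has the following property. For any $M$, let $A\in\mathbb Z_Q^{\lambda\times M}$ and $s\in\mathbb Z_Q^\lambda$ be uniform, and let $e\sim\chi^M$. No circuit of size $2^{\lambda^\xi}$ distinguishes $(A,sA+e)$ from uniform with advantage $2^{-\lambda^\xi}$.
\end{assumption}

\paragraph{Codes and Circuits}
Concatenating a Reed--Solomon code with a linear Gilbert--Varshamov code \cite{Forney} gives the following standard fact.

\begin{fact}\label{fact:code}
For every $\eta>0$ there is $\zeta_\eta\in(0,1)$ such that, for all large $k$, some systematic binary linear code $E$ maps $k$ bits to at most $(1+\eta)k$ bits, has relative distance at least $\zeta_\eta$, and has an encoding circuit of size $k\polylog k$.
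\end{fact}

An \emph{arithmetic circuit} has arbitrary affine gates and binary multiplication gates. Its \emph{size} and \emph{depth} count multiplications only. It \emph{defines} the set of Boolean inputs on which all its outputs vanish.

\section{TopDown Mechanisms for Two-Way Marginals}
This section constructs the hard dataset. Each record begins with a random identifier and a tag. Privacy prevents the mechanism from copying identifiers, and LWE prevents it from tagging new ones. The remaining columns prove that the tag is correct.

\paragraph{Tests}
A TopDown mechanism cannot anticipate randomness that affects only later columns. Such randomness can therefore serve as a verifier's challenge.

\begin{definition}[Test]
A \emph{test} for $\mathcal Y\subseteq\{0,1\}^N$ extends a string $y\in\{0,1\}^N$ by blocks of fixed lengths, with fresh random challenges drawn between blocks. A \emph{strategy} chooses each block as a function of $y$ and the earlier challenges. The challenges determine a multilinear polynomial $\Phi$ of degree at most $2$ in the bits of the extended string. It is non-negative on Boolean inputs, and the absolute values of its coefficients sum to at most $1$. One \emph{honest} strategy must always give $\Phi=0$ when $y\in\mathcal Y$.

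The test is \emph{$(\zeta,\alpha_0)$-sound} if, whenever $y$ differs from every member of $\mathcal Y$ in at least $\zeta N$ positions, every strategy gives $\Phi\ge\alpha_0$ with probability at least $0.99$.
\end{definition}

\begin{lemma}[Short Tests]\label{lem:test}
For all $\eta,\zeta\in(0,1)$ there are $\alpha_0\in(0,1)$ and $C_0$ such that the following holds for large $N$. Let $p\in[N^3,2N^3]$ be prime. Let $\mathcal Y\subseteq\{0,1\}^N$ be defined by an arithmetic circuit over $\F_p$ of depth at most $\log^2N$ and size at most $2^{\sqrt N/\log^{C_0}N}$. Then $\mathcal Y$ has a $(\zeta,\alpha_0)$-sound test that appends at most $\eta N$ bits.
\end{lemma}
The proof is in Appendix~\ref{app:test}.

\paragraph{Tags}
Fix $\gamma\in(0,1)$ and put $\eta=\gamma/20$. Take $E$ from Fact~\ref{fact:code}, and take $\alpha_0,C_0$ from Lemma~\ref{lem:test} with $\zeta=\eta\zeta_\eta$. Set
\[
\kappa=\Big\lfloor\frac{\sqrt d}{\log^{C_0+1}d}\Big\rfloor,\quad
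r=\Big\lceil\frac{(1-\gamma/2)d}{\kappa}\Big\rceil,\quad
Q=4^{\lceil\eta d\rceil},\quad
\lambda=2^{\lfloor\eta\kappa/4\rfloor},\quad m=\lambda\log Q.
\]
For large $d$, the pair $(\lambda,Q)$ is covered by Assumption~\ref{ass}. Moreover $m\le\lambda^2$, so $m^{r+1}\le2^{\eta\kappa r}\le\sqrt Q$.

An \emph{identifier} is a word $u=\sigma_1\cdots\sigma_r$ over the alphabet $\{0,1\}^\kappa$. Draw a uniform matrix $B_\sigma\in\{0,1\}^{m\times m}$ for each letter $\sigma$, and a uniform $v_\emptyset\in\{0,\dots,Q-1\}^m$. For every word $w$ shorter than $r$, let
\[
v_{w\sigma}=v_wB_\sigma+e_{w\sigma}\bmod Q,\qquad e_{w\sigma}\sim\chi^m\text{ independently}.
\]
Let $\tg(u)$ be the first entry of $v_u$. Let $z(u)$ be the first entry of $v_\emptyset B_{\sigma_1}\cdots B_{\sigma_r}$, computed over the integers. We write $|\cdot|_Q$ for the distance to the nearest multiple of $Q$.

\begin{lemma}[Pseudorandom Tags]\label{lem:tag}
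Every identifier satisfies $0\le z(u)<Q^{3/2}$ and $|\tg(u)-z(u)|_Q\le\sqrt Q$. Under Assumption~\ref{ass}, circuits of size $2^{\lambda^\xi/2}$ distinguish the table of all tags from a uniform table with advantage $o(1)$.
\end{lemma}
\begin{proof}
Each $B_\sigma$ increases the maximum norm by a factor of at most $m$. Hence $z(u)<Qm^r$, and the accumulated noise is at most $\lambda\sum_{i<r}m^i\le m^{r+1}$.

Given an LWE challenge $(A,c)$ with $m2^\kappa$ columns, expand the columns of $A$ in binary. This gives a uniform binary matrix $B=(B_\sigma)_\sigma$ with $m$ rows, and $sA=s'B$ for $s'=(2^js_i)_{i,j}$. Add $v'B$ to $c$, with $v'$ uniform. An LWE sample becomes $vB+e$ with $v$ uniform and independent of $B$, while a uniform $c$ stays uniform.

Now visit the words $w$ shorter than $r$ in order of length, each time replacing the vectors $(v_{w\sigma})_\sigma$ by independent uniform ones. When $w$ is visited, $v_w$ is uniform and is used only to generate these vectors. Consecutive tables can therefore be generated from the two cases of one LWE challenge by a circuit of size $2^{O(d)}$, whose other randomness can be fixed by averaging. There are at most $2^d$ steps, and the last table is uniform. The advantage is at most $2^{d-\lambda^\xi}=o(1)$.
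\end{proof}

\paragraph{The Hard Dataset}
Write tags with $\log Q$ bits and the integers $z(u)$ with $\frac32\log Q$ bits. For a prime $p$, define
\[
\mathcal Y_p=\big\{(E(u,g),E(z))\;:\;|g-z|_Q\le\sqrt Q,\ \ z\equiv z(u)\pmod p\big\}\subseteq\{0,1\}^N .
\]
Here $N\ge d/2$, and $1+(1+\eta)N\le(1+\eta)^2(1-\gamma/2+5\eta+o(1))d\le d$.

Lemma~\ref{lem:test} applies to $\mathcal Y_p$. Membership in the linear code and the inequality have Boolean circuits of size $\poly(d)$ and depth $O(\log d)$, and a NAND gate is $1-xx'$. For the congruence, compute all indicators $\mathbf 1[\sigma_i=\sigma]$ by balanced products of literals. The entries of $B_{\sigma_i}$ are linear in these indicators. Multiply the $r$ matrices along a balanced tree; then $z(u)$ is linear in the entries of the product. The total depth is $O(\log d)$, and the size is at most $r\kappa2^\kappa+rm^3+\poly(d)\le2^{3\kappa}$.

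\begin{algorithm}[t]
\caption{\texttt{HardData}}\label{alg}
\begin{algorithmic}[1]
\Require Number of records $n$, with $n_0=\min\{n,\lfloor2^{(1-\gamma)d}\rfloor\}$.
\State Draw the tags, and independent uniform identifiers $u_1,\dots,u_{n_0}$
\State $y_i\gets\big(E(u_i,\tg(u_i)),\,E(z(u_i))\big)$ for $i\le n_0$
\State Draw a uniform prime $p\in[N^3,2N^3]$
\State Draw the challenges of the test for $\mathcal Y_p$
\State $x_i\gets(1,\ y_i,\ \text{honest blocks for }y_i,\ 0,\dots,0)$ for $i\le n_0$
\State \Return $x_1,\dots,x_{n_0}$ and $n-n_0$ all-zero records
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} gives the dataset. In line 2, the value $z(u_i)$ may reveal the secret $v_\emptyset$, but it appears only after the synthetic tags are fixed. Likewise, the prime in line 3 affects the data only after the synthetic values of $z$ are fixed. The challenges in line 4 are shared by all records, so there is a single polynomial $\Phi$. The leading $1$ in line 5 marks a record as \emph{flagged}. By Lemma~\ref{lem:tag}, $y_i\in\mathcal Y_p$, so $\Phi$ vanishes on every flagged record of $D$.

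\begin{theorem}[Lower Bound for TopDown Mechanisms]\label{thm:lower}
Suppose Assumption~\ref{ass} holds. For every $\gamma\in(0,1)$ there are $\alpha,C>0$ such that the following is true for all large $d$ and all $n$. Let $M$ be an $(\varepsilon,\delta)$-DP TopDown mechanism with $\varepsilon\le\gamma d/4$, $\delta\le1/(10n)$, and running time at most $\exp\exp(\sqrt d/\log^Cd)$. Then, on some dataset,
\[
\Pr\big[\err_2\ge\alpha\min\{n,|\mathcal X|^{1-\gamma}\}\big]\ge3/4 .
\]
The same holds if $M$ satisfies $\rho$-zCDP for a constant $\rho$ instead.
\end{theorem}
\begin{proof}
Take $C=C_0+2$. We only use $\delta\le1/(10n_0)$, which covers zCDP with $\varepsilon=O(\sqrt d)$. Run $M$ on \texttt{HardData} and choose a uniform flagged row of $\tilde D$, or the first row if none is flagged. Let $\tilde y$ be the $N$ bits after its flag. Decode the two parts of $\tilde y$ to nearest codewords, obtaining $(\tilde u,\tilde g)$ and $\tilde z$. We bound the probabilities of three events.

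\emph{(i) $\tilde u$ is one of $u_1,\dots,u_{n_0}$.} Since $M$ is TopDown, $(\tilde u,\tilde g)$ is unchanged if all input columns after the first codeword are set to zero. With the tags fixed, changing one identifier then changes one record. Replacing $u_i$ by an independent copy gives $\Pr[\tilde u=u_i]\le e^\varepsilon2^{-r\kappa}+\delta$. The event has probability at most $e^{\gamma d/4}2^{-\gamma d/2}+0.1=0.1+o(1)$.

\emph{(ii) $\tilde u$ is none of $u_1,\dots,u_{n_0}$, and $|\tilde g-\tg(\tilde u)|_Q\le2\sqrt Q$.} With the later columns set to zero as above, this event can be simulated from the table of tags alone. The simulation runs $M$ once and decodes by brute force, so its size is less than $2^{\lambda^\xi/2}$. For a uniform table, the event has probability at most $(4\sqrt Q+1)/Q$. By Lemma~\ref{lem:tag}, its probability is $o(1)$.

\emph{(iii) $\tilde z\ne z(\tilde u)$, but $\tilde z\equiv z(\tilde u)\pmod p$.} The difference is independent of $p$ and has at most $d$ prime factors. There are $\Omega(N^3/\log N)$ choices of $p$, so the probability is $o(1)$.

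Suppose none of these events occurs. If the decoded pair of codewords were in $\mathcal Y_p$, we would have $\tilde z=z(\tilde u)$ and then $|\tilde g-\tg(\tilde u)|_Q\le2\sqrt Q$, which is excluded. Each member of $\mathcal Y_p$ thus differs from the decoded pair in one of the two codewords, and is at least half the minimum distance of that code away from $\tilde y$. Both codewords have length at least $3\eta N$, so this distance is at least $\zeta N$.

Condition on all randomness except the challenges. Each block of $D$ depends only on earlier challenges. Since $M$ is TopDown, the same is true of the chosen row, which therefore follows a strategy. By soundness, the overall probability that the chosen row has $\Phi<\alpha_0$ is at most $0.11+o(1)\le1/8$. By Markov's inequality, with probability at least $3/4$, at least half of the flagged rows of $\tilde D$ have $\Phi\ge\alpha_0$.

Finally, sum a monomial of $\Phi$ over the flagged rows of $D$ and over those of $\tilde D$. We claim that the two sums differ by at most $2\err_2$. For the monomial $1$, the sum is a sum of two $2$-way marginals. For a single variable, it is one such marginal. For a product of two variables, the sums over all rows differ by at most $\err_2$. The unflagged rows contribute nothing in $D$. They contribute at most $\err_2$ in $\tilde D$, because no record of $D$ has flag $0$ and a $1$ elsewhere. This proves the claim, and so
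\[
\frac{\alpha_0}{2}\,(n_0-2\err_2)\ \le\sum_{\text{flagged }x\in\tilde D}\Phi(x)\ \le\ 2\err_2 .
\]
Hence $\err_2\ge\alpha_0n_0/6$. Take $\alpha=\alpha_0/12$ and fix the dataset by averaging.
\end{proof}

\paragraph{A Matching Mechanism}
The restriction on time cannot be removed from Theorem~\ref{thm:lower}. The next mechanism samples each feature from a predictor found by exhaustive search over large formulas.

\begin{theorem}[Utility and Privacy of a Slow Mechanism]\label{thm:upper}
There is a constant $C$ such that, for all $d\ge2$, $L\in[d]$, $\varepsilon\in(0,1]$ and $n\ge d^{CL}/\varepsilon$, some $(\varepsilon,0)$-DP TopDown mechanism runs in time $\poly(n)\exp(d^{CL})$ and satisfies, on every dataset,
\[
\Pr\big[\err_k\le Cknd/L^2\ \text{ for all }k\in[d]\big]\ge0.9 .
\]
\end{theorem}
The proof is in Appendix~\ref{app:upper}. Taking $L=\Theta(\sqrt{d/\alpha})$ and combining the two theorems gives the following.

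\begin{corollary}
Suppose Assumption~\ref{ass} holds. Fix $\gamma\in(0,1)$, a small enough $\alpha>0$ and a large enough $C'$. For $\exp(C'\sqrt d\log d)\le n\le|\mathcal X|^{1-\gamma}$, the least running time of a $(1,0)$-DP TopDown mechanism that has $\err_2\le\alpha n$ with probability $0.9$ on every dataset is $\exp\exp(\tilde\Theta(\sqrt d))$.
\end{corollary}

\section{Conclusions and Open Questions}
Under subexponential LWE, the gap between the guarantees of \texttt{InfTDA} for hierarchical queries and for other marginals is inherent to the TopDown approach. With $\tilde O(|\mathcal X|)$ records, \texttt{InfTDA} answers $2$-way marginals to within a small fraction of $n$ in polynomial time. With $|\mathcal X|^{1-\gamma}$ records, any private TopDown mechanism needs doubly exponential time to do so. The result is asymptotic and worst-case, and does not predict performance on real tables. It remains open whether $|\mathcal X|^{1-\gamma}$ can be replaced by $|\mathcal X|/\poly(d)$, and whether general subexponentially secure one-way functions suffice.

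\appendix
\section{Construction of the Test}\label{app:test}
We prove Lemma~\ref{lem:test} using two published results. Notation is local to each appendix.

\begin{fact}[Depth-Robust Graphs \cite{EGS}]\label{fact:egs}
There is $c_0\in(0,1)$ such that, for every $R\ge2$, some directed graph on $[T]$, with $T=O(R)$, has the following properties. Its edges go from smaller to larger vertices, its in-degrees are $O(\log T)$, and deleting any set of at most $c_0T$ vertices leaves a path with $R$ vertices.
\end{fact}

\begin{fact}[Short Assignment Testers \cite{Dinur,GM}]\label{fact:at}
There is $c_1>0$ with the following property. For every Boolean circuit of size $s$ there are $s\polylog s$ constraints, each on $O(1)$ bits of the input and of an auxiliary string of length $s\polylog s$. For an accepted input, some auxiliary string satisfies all of them. For an input at relative distance at least $\beta\in(0,1]$ from every accepted input, every auxiliary string violates at least a fraction $c_1\beta$ of them.
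\end{fact}

These constraints can be turned into a quadratic polynomial. Compute each one with $O(1)$ NAND gates, adding an auxiliary bit for each gate. A gate with inputs $x,x'$ and output $o$ receives the penalty $xx'+(3-2x-2x')(1-o)$, which is $0$ if the gate is correct and at least $1$ otherwise. The last gate also receives the penalty $1-o$. Sum the penalties of each constraint, average over the constraints, and divide by a constant so that the coefficients have absolute sum at most $1$. We call the result the \emph{penalty} of the circuit. It is non-negative and can be made zero on accepted inputs. At relative distance $\beta$ from them, it is always $\Omega(\beta)$.

\paragraph{Packing}
Let $\F=\F_p$, $w=\lfloor\log p\rfloor$, $b=\lceil N^{1/4}\rceil$ and $a=\lceil N/(wb)\rceil$. Pad $y$ with zeros and read it, $w$ bits per entry, as a matrix $Y\in\F^{a\times b}$. Subscripts on matrices select columns. For any $Y'\in\F^{a\times b}$, let $\bits(Y')$ be the first $N$ bits obtained by listing the $w$ low-order bits of each entry. Thus $\bits(Y)=y$.

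Each of these bits is a polynomial of degree less than $p$ in one entry, and all the required powers cost size $abp$ and depth $O(\log N)$. Composing with the circuit for $\mathcal Y$ gives a circuit whose outputs all vanish at $Y'$ exactly when $\bits(Y')\in\mathcal Y$. It has depth $h=O(\log^2N)$ and size less than $2^K$, for an integer $K=O(\sqrt N/\log^{C_0}N)$.

\paragraph{Folding}
Let $U_i$ be the space of functions spanned by $1$, the inputs, and the multiplication gates of depth at most $i$. Let $P_{i,k}$ be the set of sums of $2^k$ products of two members of $U_i$. Then $U_{i+1}\subseteq P_{i,K}$. Denote by $V_0,\dots,V_R$, with $R=h(K+1)$, the sequence
\[
P_{h-1,K},\dots,P_{h-1,0},\ P_{h-2,K},\dots,P_{h-2,0},\ \dots,\ P_{0,K},\dots,P_{0,0},\ U_0 .
\]
We claim that any $f_1,\dots,f_\Delta\in V_{j-1}$ admit a vector $g$ of $4\Delta^2$ functions and a random coefficient vector $c$ such that:
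\begin{itemize}
\item each $f_u$ is the sum or the product of two specified entries of $g$;
\item $\langle c,g\rangle\in V_j$ always, and $\Pr[\langle c,e\rangle=0]\le2/p$ for every nonzero vector $e$ over $\F$.
\end{itemize}
If $V_{j-1}=P_{i,0}$, let $g$ list the two factors of each $f_u$, padded with zeros, and let $c$ be uniform. Then $\langle c,g\rangle\in U_i\subseteq V_j$. If $V_{j-1}=P_{i,k}$ with $k\ge1$, write $f_u=\langle\mathbf a_{2u-1},\mathbf b_{2u-1}\rangle+\langle\mathbf a_{2u},\mathbf b_{2u}\rangle$ with vectors in $U_i^{2^{k-1}}$. Put $g_{uv}=\langle\mathbf a_u,\mathbf b_v\rangle$ and $c_{uv}=r_ur'_v$, for uniform $r,r'\in\F^{2\Delta}$. Then $\langle c,g\rangle=\langle\sum r_u\mathbf a_u,\sum r'_v\mathbf b_v\rangle\in P_{i,k-1}$, and a nonzero bilinear form vanishes with probability at most $2/p$.

\paragraph{The Blocks}
A single chain of $R$ folding steps could be defeated by altering one block afterwards, at a penalty of only $O(1/R)$. We therefore perform every step in every round, and connect the rounds by the graph of Fact~\ref{fact:egs}. Let $\Delta$ bound its in-degrees.

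Put $\eta'=\eta/5$. A \emph{word} is the encoding of a vector over $\F$, written with $w+1$ bits per entry, under the code of Fact~\ref{fact:code} for $\eta'$. Let $G\in\F^{b\times b'}$ be a systematic generator matrix of a Reed--Solomon code of length $b'=\lceil(1+\eta')b\rceil$. Put $\beta=\min\{\eta',\zeta,\zeta_{\eta'}\}/8$. The honest strategy and the challenges are as follows.

\begin{enumerate}
\item Encode each column of $YG$ as a word. These \emph{column words} contain the bits of $y$ at fixed positions. Block $0$ consists of their other bits, of which there are at most $((1+\eta')^2-1+o(1))N\le4\eta'N$. Then draw a uniform linear combination $f_0\in V_0$ of the outputs of the circuit. Its \emph{claimed value} is $0$.

\item For $t=1,\dots,T$, do the following. The \emph{inputs} of the pair $(j,t)$, where $j\in[R]$, are $f_0$ if $j=1$, and the functions $f_{j-1,s}$ over all edges $s\to t$ otherwise. Pad them with zero functions and apply folding to obtain $g_{j,t}$. Block $t$ is the word of $(g_{j,t}(Y))_{j\in[R]}$. Then draw the vectors $c_{j,t}$ and put $f_{j,t}=\langle c_{j,t},g_{j,t}\rangle\in V_j$. If the block reports $\hat g_{j,t}$, the claimed value of $f_{j,t}$ is $\langle c_{j,t},\hat g_{j,t}\rangle$.

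\item Block $T+1$ is the word of $(f_{R,t}(Y))_{t\in[T]}$. Then draw a uniform linear combination $f_*$ of the functions $f_{R,t}$. Its claimed value is the same combination of the entries of block $T+1$. It is affine, say $f_*(Y')=c_*+\sum_{i\le b}\langle\omega_i,Y'_i\rangle$. Let $W$ have the rows $\omega_1,\dots,\omega_b$, followed by $b'$ uniformly random rows.

\item Block $T+2$ is the word of $M=WY$. Then draw a uniform row vector $\theta\in\F^{b+b'}$, and sample $\lceil5/\beta\rceil$ independent uniform indices in $[b']$.

\item The last block is the auxiliary string for the penalty $\Phi$ of the circuit described next.
\end{enumerate}

The circuit has the challenges hardwired, together with $c_*$ and $\theta W$. Its input has a constant number of \emph{parts}: blocks $1,\dots,T$ together, block $T+1$, block $T+2$, and each sampled column word. It checks that all these blocks and column words are valid words, and that:
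\begin{itemize}
\item[(a)] for every $(j,t)$, the claimed value of each input equals the specified sum or product of entries of $\hat g_{j,t}$;
\item[(b)] block $T+1$ lists the claimed values of the functions $f_{R,t}$;
\item[(c)] the claimed value of $f_*$ equals $c_*$ plus the trace of the first $b$ rows of $M$;
\item[(d)] for each sampled index $i$, the value $(\theta MG)_i$ equals $\theta W$ times the vector in column word $i$.
\end{itemize}
Before forming the penalty, repeat the parts until their lengths agree within a factor of $2$, and let the circuit check that the copies are equal. In the penalty, identify the copies again and replace squares $x^2$ by $x$.

The circuit has size $(R^2+b^2+a)\polylog N$. For large enough $C_0$, all blocks after block $0$ therefore have total length $o(N)$, with the last one padded to a fixed length. If $y\in\mathcal Y$, the honest strategy passes every check and gives $\Phi=0$.

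\paragraph{Soundness}
Fix a strategy and a string $y$ at distance at least $\zeta N$ from $\mathcal Y$. Decode each column word and each of the blocks $1,\dots,T+2$ to the unique word within relative distance $\beta$, and call it \emph{erased} if there is none. This gives $\hat Y\in\F^{a\times b'}$, possibly with erased columns, as well as $\hat g_{j,t}$ and $\hat M$. Claimed values now refer to the decoded words.

Call $Y^*$ \emph{committed} if $Y^*G$ agrees with $\hat Y$ on at least $(1-\beta)b'$ unerased columns. At most one matrix is committed, since $2\beta b'<b'-b+1$, and it is determined before any challenge is drawn. The column words have total length at most $2N$, so $\bits(Y^*)$ differs from $y$ in at most $4\beta N<\zeta N$ positions. Hence some output of the arithmetic circuit is nonzero at $Y^*$. We call a claimed value \emph{wrong} if it differs from the value at $Y^*$.

Let $J$ be the set of unerased columns $i$ with $(\hat MG)_i=W\hat Y_i$. Consider the following events, each of which is taken not to occur when the objects it mentions are undefined.
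\begin{enumerate}
\item $f_0(Y^*)=0$. The probability is at most $1/p$.
\item For some $(j,t)$, we have $\hat g_{j,t}\ne g_{j,t}(Y^*)$ but the claimed value of $f_{j,t}$ is right. The probability is at most $2RT/p$, since $c_{j,t}$ is drawn after block $t$.
\item Some entry of block $T+1$ is wrong, but the claimed value of $f_*$ is right. The probability is at most $1/p$.
\item For some set $I$ of unerased columns, some row of $\hat Y_I$ lies outside the row space of $G_I$, but no row of $W\hat Y_I$ does. The random rows of $W$ bound the probability by $2^{b'}p^{-b'}$.
\item For some unerased $i\notin J$, we have $\theta(\hat MG)_i=\theta W\hat Y_i$. The probability is at most $b'/p$.
\item $|J|<(1-\beta)b'$, but every sampled index lies in $J$. The probability is at most $e^{-5}$.
\end{enumerate}
For large $N$, with probability at least $0.99$ none of these occurs. Assume so, and suppose that some accepted input is within relative distance $c_0\beta$ of the actual one on every part. This accepted input coincides with the decoded words on blocks $T+1$ and $T+2$, on the sampled columns, and on all but at most $c_0T$ of the blocks $1,\dots,T$.

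By (d) and the absence of events 5 and 6, $|J|\ge(1-\beta)b'\ge b$. As event 4 does not occur, $\hat Y_J=Y^*G_J$ for some matrix $Y^*$, which is then committed. Thus $(\hat M-WY^*)G_J=0$, and so $\hat M=WY^*$. By (c), the claimed value of $f_*$ is right. As event 3 does not occur, every entry of block $T+1$ is right.

On the other hand, Fact~\ref{fact:egs} gives a path $t_1\to\dots\to t_R$ through blocks on which the accepted input coincides with the decoded words. As event 1 does not occur, the claimed value of $f_0$ is wrong. If the claimed value entering $(j,t_j)$ along this path is wrong, then (a) forces $\hat g_{j,t_j}\ne g_{j,t_j}(Y^*)$. As event 2 does not occur, the claimed value of $f_{j,t_j}$ is then wrong too. By induction, the claimed value of $f_{R,t_R}$ is wrong, which contradicts (b).

Every accepted input is therefore at relative distance more than $c_0\beta$ on some part. There are $O(1/\beta)$ parts of comparable length, so $\Phi\ge\alpha_0$ for a constant $\alpha_0=\Omega(c_0\beta^2)$. \qed

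\section{Utility of the Slow Mechanism}\label{app:upper}
We prove Theorem~\ref{thm:upper}. The calibration step follows \cite{HKRR}. Averaging over model sizes is an idea of \cite{BGHKN}, and the minimax step resembles the auxiliary-information lemma of \cite{GW}. Let $\mu$ be the empirical distribution of $D$, write $\mu f$ for an expectation, and put $\tau=d^{-2}$.

\paragraph{Formulas}
A \emph{formula} is built from $1,x_1,\dots,x_d$ with $+,-,\times,\div,\lfloor\cdot\rfloor$ and the operators $\sum_{x_t}$ and $\max_{x_t}$, and must be defined on all of $\mathcal X$. Let $K=d^{C_1}$ for a large constant $C_1$, and let $\mathcal F_j$ contain the functions given by formulas with at most $K^j$ symbols. Then $|\mathcal F_j|\le\exp(d^{O(j)})$. Substituting members of $\mathcal F_j$ into a formula with at most $K$ symbols gives a member of $\mathcal F_{j+1}$. All membership claims below follow from this rule.

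Let $\mathcal T_j(t)$ contain the $[0,1]$-valued members of $\mathcal F_j$ that depend only on $x_1,\dots,x_t$. A \emph{predictor} for feature $t$ is a positive function $\phi(x_1,\dots,x_t)$ with $\sum_{x_t}\phi=1$. We write $\E_\phi h=\sum_{x_t}\phi h$.

\paragraph{Private Summaries}
At step $t$, as in \cite{BLR}, run the exponential mechanism with budget $\varepsilon/d$ to select a multiset of $d^{O(L)}$ points of $\{0,1\}^t$. Its empirical distribution $\hat\mu_t$ is scored by its largest error on $\mathcal T_{5L+1}(t)$. By Hoeffding's inequality, some multiset has error at most $\tau/2$. There are $\exp(d^{O(L)})$ candidates and the score has sensitivity $1/n$. For large $C$, with probability at least $0.99$,
\begin{equation}\label{eq:summary}
|\hat\mu_tf-\mu f|\le\tau\qquad\text{for all $t$ and all }f\in\mathcal T_{5L+1}(t).
\end{equation}
The data are used in no other way, so the mechanism is $(\varepsilon,0)$-DP. For utility, we fix summaries satisfying \eqref{eq:summary}.

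\paragraph{Predictors}
The \emph{loss} of $\phi$ is $-\hat\mu_t\ln\phi$. For $j\ge1$, let $p_{t,j}$ minimise the loss among the predictors in $\mathcal F_j$. Its loss $H_t(j)$ lies in $[0,\ln2]$ and is non-increasing in $j$. For $|h|\le1/2$, we have $h-h^2\le\ln(1+h)\le h$. Hence replacing $\phi$ by $\phi(1+h)/(1+\E_\phi h)$ lowers the loss by at least
\begin{equation}\label{eq:gain}
\hat\mu_t(h-\E_\phi h)-\hat\mu_th^2 .
\end{equation}
Start from $\phi=p_{t,j}$. While some $g\in\mathcal T_{j+1}(t)$ has $|\hat\mu_t(g-\E_\phi g)|>\tau$, make this replacement with $h=\pm\tau g/2$. Each step gains at least $\tau^2/4$, so there are at most $3/\tau^2$ steps. The result $\pi_{t,j}$ is the normalisation of $p_{t,j}\prod(1+h)$. It therefore lies in $\mathcal F_{j+2}$, has loss at most $H_t(j)$, and satisfies
\begin{equation}\label{eq:cal}
|\hat\mu_t(g-\E_{\pi_{t,j}}g)|\le\tau\qquad\text{for all }g\in\mathcal T_{j+1}(t).
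\end{equation}

\paragraph{The Mechanism}
Split $[d]$ into at most $L$ consecutive windows of width at most $W=\lceil d/L\rceil$. The synthetic records are generated independently. Each draws a uniform offset $i\in[L]$ and keeps a \emph{hidden copy} of itself. Consider the $b$-th window $(s,e]$, and put $j=i+4(L-b)+1$. Let $\nu$ be the law of the hidden copy at the start of the window, given $i$.

For $t=s+1,\dots,e$, draw $x_t$ from $\pi_{t,j}$ evaluated on the hidden copy, and append it to both the record and the copy. Let $\sigma$ be the resulting law of the copy. Then use linear programming to find the law $\nu'$ closest to $\sigma$ in total variation, subject to having marginal $\nu$ on the first $s$ features and
\[
|\nu'f-\hat\mu_ef|\le(6b-1)\tau\qquad\text{for all }f\in\mathcal T_{j-1}(e).
\]
Take $\nu'=\sigma$ if there is no such law. \emph{Repair} the current window of the hidden copy by a maximal coupling, conditional on the first $s$ features, so that its law becomes $\nu'$. The record itself is not changed.

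This mechanism is TopDown. The values of a formula with $\ell$ symbols are rationals with $2^{O(\ell)}$ bits, so the searches and linear programs take time $\poly(n)\exp(d^{O(L)})$.

We prove by induction that $|\nu f-\mu f|\le\theta:=6(b-1)\tau$ for all $f\in\mathcal T_{j+3}(s)$. This is trivial for $b=1$. Write $p_t=p_{t,j}$, $\pi_t=\pi_{t,j}$ and $\eta_t=H_t(j)-H_t(j+4)$.

\begin{lemma}[Error of One Window]\label{lem:window}
Every $f\in\mathcal T_j(e)$ satisfies $|\sigma f-\mu f|\le\omega:=132\sum_{t\in(s,e]}\eta_t+4W\tau+\theta$.
\end{lemma}
\begin{proof}
Let $\phi\in\{p_t,\pi_t\}$, and let $h\in\mathcal F_{j+3}$ depend only on $x_1,\dots,x_t$, with $|h|\le2$. Applying \eqref{eq:gain} to $\pm h/36$ produces predictors in $\mathcal F_{j+4}$, which gain at most $\eta_t$. Hence
\begin{equation}\label{eq:stable}
|\hat\mu_t(h-\E_\phi h)|\le36\eta_t+\hat\mu_th^2/36 .
\end{equation}
Define $u_e=v_e=f$, $u_{t-1}=\E_{\pi_t}u_t$ and $v_{t-1}=\E_{p_t}v_t$. Put $z_t=u_t-v_t$, $m_t=2-v_t^2$ and $B_t=z_t^2/m_t$. Then $v_t\in\mathcal T_{j+1}(t)$ and $u_t,B_t\in\mathcal T_{j+3}(t)$. Let $\Delta$ denote the increment from $t-1$ to $t$, and let $a=z_{t-1}/m_{t-1}\in[-1,1]$. Expanding the squares gives
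\[
\Delta B=\Gamma+2a\Delta z+2a^2v_{t-1}\Delta v,\qquad
\Gamma:=\frac{(\Delta z-a\Delta m)^2}{m_t}+(a\Delta v)^2 .
\]
Since $|\Delta m|\le2|\Delta v|$ and $m_t\le2$, Cauchy--Schwarz gives $(\Delta z)^2\le6\Gamma$. Put $G_t=\hat\mu_t\Gamma$.

We have $\E_{\pi_t}(a\Delta z)=-\E_{\pi_t}(a\Delta v)$ and $\E_{p_t}\Delta v=0$. Apply \eqref{eq:stable} to the pairs $(h,\phi)=(a\Delta z,\pi_t)$, $(a\Delta v,\pi_t)$ and $(a\Delta v,p_t)$, and then to $(a^2v_{t-1}\Delta v,p_t)$. This yields
\[
|\hat\mu_t(a\Delta z)|\le108\eta_t+8G_t/36,\qquad
|\hat\mu_t(a^2v_{t-1}\Delta v)|\le36\eta_t+G_t/36 .
\]
So $\hat\mu_t\Delta B\ge G_t/2-288\eta_t$. Summing over the window, using \eqref{eq:summary} and $B_e=0\le B_s$, gives $\sum G_t\le576\sum\eta_t+4W\tau$.

Finally, $\Delta u=(\Delta z-\E_{\pi_t}\Delta z)+(v_t-\E_{\pi_t}v_t)$. By \eqref{eq:stable}, \eqref{eq:cal} and \eqref{eq:summary}, $|\mu\Delta u|\le36\eta_t+G_t/6+3\tau$. Thus $|\mu f-\mu u_s|\le132\sum\eta_t+4W\tau$. The lemma follows because $\sigma f=\nu u_s$ and $|\nu u_s-\mu u_s|\le\theta$.
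\end{proof}

\begin{lemma}[Cost of a Repair]
Some law $\nu'$ with marginal $\nu$ is within total variation distance $\omega$ of $\sigma$ and satisfies $|\nu'f-\mu f|\le\theta+4\tau$ for all $f\in\mathcal T_{j-1}(e)$.
\end{lemma}
\begin{proof}
The laws with marginal $\nu$ that are within distance $\omega$ of $\sigma$ form a compact convex set. By the minimax theorem, it suffices to fix a convex combination $g$ of functions $f$ and $1-f$, with $f\in\mathcal T_{j-1}(e)$, and to find a law in this set with $\nu'g\ge\mu g-\theta-4\tau$.

By Hoeffding's inequality and a union bound over $\mathcal X$, some average of $d/\tau^2$ of these functions is within $\tau$ of $g$ everywhere. Round it down to multiples of $\tau$, obtaining $g'$ with $\|g-g'\|_\infty\le2\tau$. Let $A=\max_{x_{s+1},\dots,x_e}g'$ and $R=A-g'$. Then $A\in\mathcal T_j(s)$. For each $c\in\{\tau,2\tau,\dots,1\}$, the indicator $\mathbf 1[R\ge c]=\lfloor1+(R-c)/2\rfloor$ lies in $\mathcal T_j(e)$.

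Obtain $\nu'$ from $\sigma$ by taking mass $\min\{\omega,1\}$ with the largest values of $R$, and moving it to points with the same first $s$ features and $R=0$. By Lemma~\ref{lem:window},
\[
\nu'(R\ge c)=\max\{0,\sigma(R\ge c)-\omega\}\le\mu(R\ge c).
\]
Hence $\nu'R\le\mu R$, and $\nu'g'=\nu A-\nu'R\ge\mu g'-\theta$. Replacing $g'$ by $g$ costs at most $4\tau$.
\end{proof}

By \eqref{eq:summary}, the linear program is feasible, and its solution has error at most $6b\tau$ on $\mathcal T_{j-1}(e)$. The next window uses $j-4$, so this completes the induction. The repair changes the window with probability at most $\omega$. For each $t$, the sum of $\eta_t$ over the offsets $i\in[L]$ telescopes to at most $4\ln2$. Averaged over $i$, each window is thus changed with probability $O(W/L+d\tau)=O(d/L^2)$.

Every marginal query belongs to $\mathcal T_1(d)$, so its expectation on the final hidden copy is within $6L\tau$ of its value under $\mu$. A $k$-way marginal meets at most $k$ windows. Its expectation on the synthetic record is therefore within $O(kd/L^2)$ of its value under $\mu$. By Hoeffding's inequality, with probability at least $0.99$ all $3^d$ marginal frequencies in $\tilde D$ are within $1/d\le d/L^2$ of their expectations. This proves Theorem~\ref{thm:upper}. \qed
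\end{document}
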